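# How Adaptive Must the Learning Rate Be? A Sharp Threshold for Confidence-Weighted Similarity Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The CWAS algorithm of Hao, Zhao, Hoi and Miao actively learns a $d\times d$ bilinear similarity from a stream of triplets. It replaces the loss-dependent learning rate of AROMA by a constant $\eta$. We determine how much of the loss-dependent rate is needed. Suppose a fraction $\kappa\in(0,1]$ of it is restored in the full-covariance algorithm, and the triplets have norm at most one and are separated by a matrix of norm at most $U$. For $d\ge2$, the critical fraction is exactly $\kappa^*=\frac12(1-d^{-2})$. Above it, a sufficiently large $\eta$ limits the learner to $U\,\mathrm{polylog}\,U$ updates, for fixed $d$, $\kappa$ and regularizer $\gamma$. At $\kappa^*$ the number is still finite. Below it, for all sufficiently small $\gamma$, an adversary who sees the queries forces a mistake on every round, for every $\eta$ and every query rule. For CWAS itself, with $d\ge4$ and $U$ above a constant, we determine up to absolute constants when a finite mistake bound exists and how large it is. The best tuning gives $\Theta(Ud^2\ln(1+U/d^2))$ expected mistakes in the worst case.

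**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning

**Keywords**

Similarity Learning, Online Active Learning, Lower Bounds

## 1. INTRODUCTION

Relative similarity learning fits a score $x^\top Mx'$ to judgments about which of two items is closer to a third [3]. Such judgments are expensive, so Hao et al. [6] proposed requesting only some of them. They gave a first-order algorithm, PAAS, and a second-order algorithm, CWAS, which performed better in their experiments.

The two guarantees differ in kind. On separable data, the bound for PAAS is a constant known in advance. The bound for CWAS contains the largest distance between the iterates and the comparator, which is known only after the run. Hao et al. also observed that AROMA [4] sometimes performs slightly better than their fully supervised update. They suggested that its adaptive learning rate could be the reason.

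In this paper, we ask what can be guaranteed in advance and how much adaptivity this takes. We give two answers: (i) an exact threshold for the fraction of the adaptive rate that lets tuning $\eta$ succeed for every regularizer and margin; and (ii) matching upper and lower bounds for CWAS in terms of its three parameters, the margin and the dimension, apart from a constant-factor window around its point of failure.

The rest of the paper reviews related work, states the results, gives a numerical example and concludes. The proofs are in the appendix.

## 2. RELATED WORK

Our results concern two lines of research: second-order online classification and the stability of adaptive updates.

The second-order Perceptron [1], AROW [5] and its matrix version AROMA [4] take steps that grow with the current error. CWAS keeps their covariance update, fixes the rate, and adds the sampling rule of [2]. ACOG [12] uses the same fixed-rate update for cost-sensitive classification. The guarantees in [6, 12] are the closest earlier results, and both depend on the size of the iterates.

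The online Newton step [7] controls its iterates by projection, and later work avoids that projection by changing the update [10]. Our upper bounds use the potential of [7], together with a counting argument familiar from linear bandits [9]. The sufficiency of half the least-squares gain for stability is classical in adaptive control [8], so the range $\kappa\ge1/2$ of our positive result is routine. The contribution is the exact dimension-dependent threshold, with a matching construction from rank-one instances. Our negative results are similar in spirit to the counterexamples for Adam [11].

## 3. LIMITS OF CONFIDENCE-WEIGHTED LEARNING OF RELATIVE SIMILARITY

We first fix the setting and the algorithms, then describe the hard streams and state the theorems.

### 3.1 Problem Formulation

Round $t$ presents a triplet $(x_t,x_t^1,x_t^2)$ in $\mathbb R^d$ with a hidden label $y_t\in\{-1,+1\}$. Put

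$$X_t=x_t(x_t^1-x_t^2)^\top,\qquad z_t=y_tX_t,\qquad D=d^2 .$$

We identify matrices with vectors in $\mathbb R^D$, so $\|\cdot\|$ is the Frobenius norm. We write $\|w\|_A^2=w^\top Aw$. A stream is **$U$-separable** if $\|z_t\|\le1$ and $u\cdot z_t\ge1$ for all $t$, for some fixed $u$ with $\|u\|\le U$.

The learner predicts $\mathrm{sign}(p_t)$, where $p_t=M_t\cdot X_t$, and $m_t$ indicates a mistake. Every rank-one matrix can occur as $z_t$ with either label, because swapping $x_t^1$ and $x_t^2$ and flipping $y_t$ preserves $z_t$. We therefore describe streams by their instances $z_t$. In our constructions we choose the label so that $p_t=0$ is a mistake.

### 3.2 CWAS(κ): Restoring a Fraction of the Adaptive Rate

**Algorithm 1** CWAS($\kappa$), with $\eta,\gamma,\delta>0$ and $\kappa\in[0,1]$.

Start from $M_1=0$ and $\Sigma_1=I$. On round $t$:

1. Query the label ($Z_t=1$) with probability $\delta/(\delta+|p_t|)$.
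2. If $Z_t=1$ and $\ell_t=1-y_tp_t>0$, *update*:
$$\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+z_tz_t^\top/\gamma,\qquad M_{t+1}=M_t+(\eta+\kappa\ell_t/\gamma)\,\Sigma_{t+1}z_t .$$

For $\kappa=0$ this is CWAS as given in Algorithm 2 of [6]. (Equation (5) there has $\Sigma_t$ in the mean update; we follow the algorithm.) Taking $\eta=0$ and $\kappa=1$ gives the AROW update on which AROMA is based.

Set $b=\eta\gamma+\kappa$, $w=M/b$ and $A=\gamma\Sigma^{-1}$. Initially $w=0$ and $A=\gamma I$. Call $w\cdot z$ the **score**, so that $|p_t|=b|w\cdot z|$. A queried instance with score below $1/b$ causes the update

$$A^+=A+zz^\top,\qquad w^+=w+(1-\kappa\,w\cdot z)(A^+)^{-1}z. \tag{1}$$

As in [2], conditioning on everything before the query gives

$$\mathbb E\sum_t m_t=\mathbb E\sum_t Z_tm_t(1+|p_t|/\delta). \tag{2}$$

### 3.3 Pivot and Probe: The Hard Streams

Suppose an instance $g$ has a very negative score. A *pivot block* repeats $g$. The learner becomes confident about this score long before it has corrected it. A *probe block* then repeats $g-\varepsilon g'$. To raise the score of this instance, the learner mainly lowers the score of $g'$, which becomes the next pivot.

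Multiplying one precision by $\Gamma$ multiplies $\|w\|_A^2$ by about $\Gamma^{1-2\kappa}$. A sweep through all $D$ entries therefore multiplies $\|w\|_A^2$ by about $\Gamma^{D(1-2\kappa)}$, while $A$ grows only by $\Gamma$. This suggests that the error survives when $D(1-2\kappa)>1$, which the next theorem confirms.

### 3.4 Theoretical Analysis

**THEOREM 1.** *Let $d\ge2$ and $\kappa^*=\frac12(1-d^{-2})$.*

*(a) Let $\kappa^*\le\kappa\le1$ and $\eta\gamma\ge4U$. On every $U$-separable stream, even an adaptive one, the number of updates and the expected number of mistakes of CWAS($\kappa$) are bounded independently of the stream. If $\kappa>\kappa^*$, they are respectively*

$$O\big(U\ln^{e_\kappa}(2U)\big)\quad\text{and}\quad O\big((U+\eta\gamma/\delta)\ln^{e_\kappa}(2U)\big),$$

*where $e_\kappa=\frac{1+\beta}{1-\beta}$ and $\beta=D\max(1-2\kappa,0)$. If $\kappa=\kappa^*$, there are at most $e^{O(U)}$ updates. The implied constants depend on $d,\gamma,\kappa$.*

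*(b) Let $0<\kappa<\kappa^*$, and let $\gamma$ be sufficiently small in terms of $d$ and $\kappa$. There is a set of $3d^2+1$ triplets, $U$-separable for some finite $U$, with the following property. For every $\eta$ and every query rule, an adversary who sees the queries can make CWAS($\kappa$) err on every round of an infinite stream from this set.*

**Remark.** Replacing $(X_t,\gamma,\eta)$ by $(sX_t,s^2\gamma,\eta/s^2)$ changes no prediction. So the same threshold holds for any fixed $\gamma$ if triplets may have any bounded norm. The adversary in (b) only repeats each triplet until it is queried. When all labels are requested, its stream is fixed in advance.

For CWAS itself, define

$$\rho=\sqrt{\frac D\gamma\ln\Big(1+\frac{U^2}{\gamma D}\Big)},\qquad r=\frac U{\eta\gamma}+\rho,\qquad B=\gamma r\Big(U+\frac{\eta\gamma r}\delta\Big).$$

**THEOREM 2.** *There is an absolute constant $C$ such that CWAS satisfies the following for all $d\ge4$, $U\ge C$ and $\eta,\gamma,\delta>0$.*

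*(a) If $r\le1/5$, it makes at most $18B$ expected mistakes on every $U$-separable stream.*

*(b) It makes at least $B/C$ expected mistakes on some $U$-separable stream fixed in advance.*

*(c) If $r\ge C$, there is an infinite $U$-separable stream, fixed in advance, on which it errs on all but finitely many rounds with probability at least $0.98$. If $\rho\ge C$, the same holds with a mistake on every round.*

**COROLLARY 1.** *For $d\ge4$ and $U\ge C$, the infimum over $\eta,\gamma,\delta$ of the worst-case expected number of mistakes of CWAS on $U$-separable streams is $\Theta(Ud^2\ln(1+U/d^2))$, with absolute constants.*

**Remark.** The tuned bound for PAAS is $U^2$. Thus the worst case of CWAS improves on that bound by more than a constant factor exactly when $U/d^2\to\infty$. This improvement needs a regularizer of order at least $d^2\ln(1+U/d^2)$.

## 4. AN EXAMPLE

We report no experiments, but the constants in the proof of Theorem 2(c) give an explicit instance. Take $d=1000$, as in the Caltech data of [6], and $\gamma=1$, the value around which that paper recommends searching.

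Present each matrix unit in the first 998 columns once. All these entries of $w$ become $1/2$, so its operator norm exceeds 499. Lemma 4 then extends the stream, using four more triplets, to a $1500$-separable one. PAAS, with both parameters equal to one, makes at most $1500^2$ expected mistakes on it by Theorem 1 of [6]. For any $\eta$ and $\delta$, the block lengths can be chosen so that CWAS errs on every round with probability at least $0.99$.

This does not contradict the trajectory-dependent bound of [6]. It shows that tuning $\eta$ cannot turn that bound into a worst-case guarantee sublinear in the stream length. The blocks are extremely long, so the example says nothing about typical benchmark performance.

## 5. CONCLUSIONS

Tuning $\eta$ gives a finite mistake bound for every regularizer and margin exactly when at least a fraction $\frac12(1-d^{-2})$ of the adaptive rate is kept. (For $\kappa=0$ we showed this for $d\ge4$.) Without the adaptive rate, both $\gamma$ and $\eta\gamma$ must grow with the inverse margin.

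Three questions remain. Firstly, we do not know whether the exponential bound at $\kappa^*$ is tight. Secondly, Theorem 1(b) may extend to streams fixed in advance under randomized querying. Thirdly, our results do not cover the diagonal variant CWAS-d.

## Appendix

For an update on $z$, write $\sigma=z^\top A^{-1}z\le1/\gamma$ and $q=z^\top(A^+)^{-1}z=\sigma/(1+\sigma)$. Any set $S$ of $k$ updates satisfies

$$\sum_Sq\le\sum_S\ln(1+\sigma)\le D\ln\Big(1+\frac k{\gamma D}\Big). \tag{3}$$

Indeed, deleting the other updates from $A$ only increases each $\sigma$. The middle sum then telescopes to a log-determinant, which is bounded through the trace.

**LEMMA 1.** *Apply $n$ consecutive updates on $z$ to the state $(w,A)$. Let $w^{(j)}$ be the mean after $j$ of them, and put*

$$P_j=-w^{(j)}\cdot z,\qquad \mu=\frac1{z^\top A^{-1}z},\qquad h=\sum_{j=1}^n\frac1{\mu+j}.$$

*Then $w^{(j)}=w+(P_0-P_j)\mu A^{-1}z$, and the following hold.*

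*(i) If $\kappa=0$, then $P_n=P_0-h$.*

*(ii) If $P_0\ge0$, then $P_n\le P_0e^{-\kappa h}$, and $P_j\ge P_0(1+n/\mu)^{-\kappa}-\ln(1+n/\mu)$ for all $j\le n$.*

*(iii) If $0\le P_n\le P_0$, then $\|w^{(n)}\|_A\le\|w\|_A$, where $A$ is the starting matrix.*

**PROOF.** We have $(A+jzz^\top)^{-1}z=\mu A^{-1}z/(\mu+j)$. This gives the formula for $w^{(j)}$ and the recursion

$$P_j=\Big(1-\frac\kappa{\mu+j}\Big)P_{j-1}-\frac1{\mu+j}.$$

Parts (i) and (ii) follow, using $(1-t)^\kappa\le1-\kappa t\le e^{-\kappa t}$ for $t\in[0,1]$ and $h\le\ln(1+n/\mu)$. For (iii), expand $\|w^{(n)}\|_A^2=\|w\|_A^2+\mu(P_n^2-P_0^2)$. □

### Theoretical Analysis on CWAS(κ)

**PROOF OF THEOREM 1(a).** In this proof $C$ denotes constants depending on $d,\gamma,\kappa$. Put

$$\nu=\max(1-2\kappa,0),\qquad v=\frac u{2U},\qquad \Phi=\|w-v\|_A^2 .$$

At an update, $\Delta=(v-w)\cdot z\ge\frac1{2U}-\frac1b\ge\frac1{4U}$. The coefficient in (1) equals $\alpha+\kappa\Delta$, where $\alpha=1-\kappa\,v\cdot z\in[\frac12,1]$. Expanding gives

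$$\Phi^+=\Phi+(1-2\kappa+\kappa^2q)\Delta^2-2\alpha(1-\kappa q)\Delta+\alpha^2q. \tag{4}$$

Let $\omega=\gamma/(2+2\gamma)$, so that $2\alpha(1-\kappa q)\ge1/(1+\sigma)\ge2\omega$. Cauchy–Schwarz gives $\Delta^2\le\sigma\Phi$. Call the update *large* if $\Delta>\omega$. Otherwise $\nu\Delta^2\le\omega\Delta$. In both cases,

$$\Phi^+\le\big(1+\sigma^2+\nu\sigma\,\mathbb I[\text{large}]\big)\Phi+q-\omega\Delta. \tag{5}$$

Each update lowers $\mathrm{Tr}\,A^{-1}$ by $\|A^{-1}z\|^2/(1+\sigma)\ge2\omega\sigma^2$. Hence $\sum\sigma^2\le C$.

Suppose $k$ of the first $n$ updates are large. By (3) and $\sigma\le\ln(1+\sigma)+\sigma^2$, the product of the $n$ multipliers in (5) is at most $C(1+k)^\beta$.

*Case $\kappa>\kappa^*$, so $\beta<1$.* Let $F$ be the largest value of $\Phi$ up to update $n$. All multipliers are at least one, so unrolling (5) and using (3) gives

$$F+\sum\Delta\le C(1+k)^\beta\ln(2+n).$$

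A large update has $\sigma\ge\omega^2/F$. Applying (3) to the large updates therefore gives $k\le C(1+F)\ln(2+n)$. Together these yield $(1+k)^{1-\beta}\le C\ln^2(2+n)$, and so

$$\frac n{4U}\le\sum\Delta\le C\ln^{e_\kappa}(2+n).$$

This bounds $n$ as claimed and gives $\sum\Delta=O(\ln^{e_\kappa}(2U))$. On a mistake, $|p_t|\le b\Delta\le2\eta\gamma\Delta$. The mistake bound follows from (2).

*Case $\kappa=\kappa^*$, so $\nu=1/D$.* Put $\Psi=\Phi+D$. Since $q\le\sigma$, inequality (5) implies

$$\Psi^+\le(1+\sigma^2+\sigma/D)\Psi-\frac\omega{4U}.$$

The product $\Pi_j$ of the first $j$ of these multipliers is at most $C(1+j)$. Therefore

$$0\le\frac{\Psi_n}{\Pi_n}\le\frac\gamma4+D-\frac\omega{4U}\sum_{j\le n}\frac1{C(1+j)},$$

which gives $n\le e^{O(U)}$. Then $\Psi$ and $|p_t|$ are also bounded, and (2) bounds the mistakes. □

To prove Theorem 1(b), we need the following lemma. Fix a basis $g_1,\dots,g_D$ of $\mathbb R^D$, with indices taken modulo $D$. Use the coordinates $w_j=w\cdot g_j$ and $A=\sum A_{jk}g_jg_k^\top$, and represent $z$ by its coefficients in this basis. Rule (1) and Lemma 1 keep their form in these coordinates.

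**LEMMA 2.** *Let $0<\kappa<\kappa^*$, $\nu=1-2\kappa$ and $\varphi=\kappa/2000$. Choose an integer $\Gamma\ge100$ with*

$$(\varphi\Gamma^{\nu/2})^D\ge\Gamma^{1/2},\qquad \Gamma^{\nu/2}\ge3/\varphi^2,$$

*which is possible because $D\nu>1$. Put $K=2\Gamma^\kappa\ln\Gamma$. Suppose that, in coordinates,*

$$100I\preceq A\preceq105I,\qquad -w_1\ge\max(K,\varphi\|w\|).$$

*For $i=0,1,\dots$, put $a=100\Gamma^i$ and perform the following stage for each $k=1,\dots,D$:*

- *a pivot block of $(\Gamma-1)a$ updates on $g_k$;*
- *a probe block of $\Gamma a/100$ updates on $g_k-\varepsilon_kg_{k+1}$, where $\varepsilon_k=\Gamma^{-1/2}$ for $k<D$ and $\varepsilon_D=1$.*

*Then every update has a negative score.*

**PROOF.** Let $\Lambda$ be the diagonal matrix $100I$ plus the contributions of the pivot blocks so far. The pivot block raises $\Lambda_k$ from $a$ to $\Gamma a$, after which $\varepsilon_k^2=\Lambda_{k+1}/\Lambda_k$. The probe block thus adds to $A$ at most

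$$0.02\,(\Lambda_ke_ke_k^\top+\Lambda_{k+1}e_{k+1}e_{k+1}^\top).$$

Each value taken by $\Lambda_j$ is charged at most twice, and successive values have ratio $\Gamma$. Hence $\Lambda\preceq A\preceq1.1\Lambda$ between blocks.

Put $\xi=\Lambda^{1/2}w$. We show by induction that each stage starts with

$$Y:=-\xi_k\ge\max(K\sqrt a,\ \varphi\|\xi\|). \tag{6}$$

*Pivot block.* Here $P_0=Y/\sqrt a\ge K$ and $\mu\ge a$, so $1+n/\mu\le\Gamma$. Lemma 1(ii) gives $P_j\ge P_0\Gamma^{-\kappa}/2\ge\ln\Gamma$ throughout. The new value of $-\xi_k$ is therefore

$$Y'=\sqrt{\Gamma a}\,P_n\ge\Gamma^{\nu/2}Y/2 .$$

By Lemma 1(iii), the other coordinates of $\xi$ have total norm at most $\sqrt{1.1}\,Y/\varphi\le\varphi Y'$.

*Probe block.* At its start, let $S=\Lambda^{1/2}A^{-1}\Lambda^{1/2}$, $f=e_k-e_{k+1}$ and $s=f^\top Sf$. Then $\frac{10}{11}I\preceq S\preceq I$ and $s\in[\frac{20}{11},2]$. The instance is $\Lambda^{1/2}f/\sqrt{\Gamma a}$, so

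$$\mu=\Gamma a/s,\qquad P_0\ge(1-\varphi)Y'/\sqrt{\Gamma a}\ge4 .$$

We have $n/\mu\le0.02$ and $h\ge n/(\mu+n)\ge0.01$. By Lemma 1(ii), all $P_j$ are positive and $P_0-P_n\ge\kappa P_0/200=10\varphi P_0$.

The block moves $\xi$ by $\sqrt{\Gamma a}\,(P_0-P_n)Sf/s$. Moreover $(Sf)_{k+1}\le-1+\sqrt2/11$, so $(Sf)_{k+1}/s\le-0.4$. At the end of the block,

$$-\xi_{k+1}\ge4\varphi(1-\varphi)Y'-\varphi Y'\ge2\varphi Y',$$

while Lemma 1(iii) gives $\|\xi\|\le\sqrt{1.1(1+\varphi^2)}\,Y'\le2Y'$.

So the next value of $Y$ is at least $\varphi\|\xi\|$, and at least $\varphi\Gamma^{\nu/2}Y\ge\Gamma^{1/(2D)}Y$. Since $\sqrt a$ grows by a factor $\Gamma^{1/2}$ only after every $D$ stages, (6) persists. □

Given Lemma 2, it remains to reach its starting state with valid triplets.

**PROOF OF THEOREM 1(b).** Order the matrix units cyclically as $E_1,\dots,E_D$ so that consecutive ones share a row or a column. For example, traverse row $i$ starting in column $i$ and ending in column $i+1\bmod d$. Every nonzero combination of two consecutive units then has rank one.

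Begin with one update on each of

$$\sqrt\gamma(E_2-E_1),\qquad z^+=\frac{2E_1+E_2}3,\qquad z^-=\frac{2E_1-E_2}3,\qquad E_3,\dots,E_D .$$

The first instance and $E_3,\dots,E_D$ have score zero. Let $P^\pm=-w\cdot z^\pm$ and $\pi=1/(9\sqrt\gamma)$, and consider $\gamma\to0$.

After the first update, $P^+=\pi$ and $P^-=3\pi$. The Gram matrix of $z^+,z^-$ under $A^{-1}$ is

$$\frac1{27\gamma}\begin{pmatrix}14&6\\6&6\end{pmatrix}.$$

By Lemma 1, the update on $z^+$ leaves $P^+=(1-\kappa)\pi+O(1)$ and $P^-=(3-3\kappa/7)\pi+O(1)$. Afterwards the off-diagonal Gram entry is $O(1)$, and the diagonal entry for $z^-$ is still $\Theta(1/\gamma)$. So, up to $O(1)$, the update on $z^-$ multiplies $P^-$ by $1-\kappa$ and leaves $P^+$ unchanged. Both updates have negative scores, and both $P^\pm$ end positive and of order $\gamma^{-1/2}$.

Choose $g_1=\frac{\sqrt8}{30}E_1$, $g_2=\frac{\sqrt2}{30}E_2$ and $g_j=\frac1{10}E_j$ for $j\ge3$. In these coordinates, $A-100I$ is positive semidefinite and $O(\gamma)$, and

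$$10w_1=-\frac{P^++P^-}{\sqrt2},\qquad 10w_2=\frac{P^--P^+}{\sqrt2},\qquad |10w_j|\le1\quad(j\ge3).$$

Lemma 2 therefore applies for all small $\gamma$.

All $3D+1$ instances have rank one and norm at most one. Each has positive inner product with $u=2E_1+3\sum_{j\ge2}E_j$. For the probes this follows from $u\cdot g_j\in[0.14,0.3]$ and $u\cdot g_D>u\cdot g_1$. So a multiple of $u$ separates the set.

This sequence of updates does not depend on $\eta$, and no update has a positive score. The adversary repeats each instance until it is queried, so every round is a mistake. □

### Theoretical Analysis on CWAS

From now on $\kappa=0$ and $b=\eta\gamma$.

**PROOF OF THEOREM 2(a).** Take $v=3ru/U$ in the definitions of $\Phi$ and $\Delta$. Since $1/b\le r/U$, every update has $\Delta\ge2r/U$. Identity (4) becomes $\Phi^+=\Phi+\Delta^2-2\Delta+q$.

Suppose the first $n=sU\gamma r$ updates all have $\Delta\le1$. By (3),

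$$\Phi_n+\sum\Delta\le9\gamma r^2+D\ln(1+sUr/D).$$

Put $t=\gamma r^2/D$. Both $t$ and $U^2/(\gamma D)$ are at most $e^t-1$, the latter because $r\ge\rho$. Their geometric mean $Ur/D$ is thus at most $e^t-1$ too. By Bernoulli's inequality, the last term of the display is at most $\max(s,1)\gamma r^2$.

Since $\sum\Delta\ge2s\gamma r^2$, we get $s\le9$ and $\Phi_n+\sum\Delta\le18\gamma r^2$. The next update then has $\Delta\le\sqrt{\Phi_n/\gamma}\le\sqrt{18}\,r<1$. By induction, these bounds hold throughout. Finally, (2) bounds the expected mistakes by $9U\gamma r+18\eta\gamma^2r^2/\delta\le18B$. □

For the lower bounds we need two lemmas. The first makes $w$ large along a rank-one direction.

**LEMMA 3.** *There is an absolute $c>0$ such that the following holds for $d\ge4$ and $U\ge1/c$. For each value of $R_0$ below, a fixed finite $(U/4)$-separable stream, vanishing on the last two columns, leads with probability at least $0.99$ to one specific state with $\|w\|_{\rm op}\ge R_0$:*

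*(i) $R_0=U/(4\eta\gamma)$; (ii) $R_0=c\rho$, if $\gamma\ge1$; (iii) $R_0=480$, if $\gamma<1$.*

*In (ii) and (iii) every score is zero, so the run is deterministic and every round is a mistake.*

**PROOF.** (i) Repeat $(4/U)e_1e_1^\top$. By Lemma 1(i), its score reaches $1/b$ after finitely many updates, and the state then stops changing. A long enough block reaches that state with probability $0.99$.

(ii) We first work in $\mathbb R^2$, with a norm budget $V\ge10$ for the separator. An update with score zero adds $z$ to $Aw$. Present $e_1$ and then $-e_2/8$. The state now has the form

$$A=\mathrm{diag}(a_1,a_2),\qquad Aw=(\theta,-1/8),$$

with $a_1=\gamma+1$, $a_2=\gamma+1/64$ and $\theta=1$. We maintain this form, together with $a_1\le2a_2$ and $\theta\ge1$.

Put $\tau=a_1/(8a_2\theta)\le1/4$ and $\zeta=\tau^2a_2/a_1\le1/32$. Present the pair $\lambda(\tau,1)$, $\lambda(\tau,-1)$. The first has score zero. By Sherman–Morrison, the second then has score zero exactly when

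$$1+\lambda^2(1+\zeta)/a_2=4\lambda(1-\zeta).$$

The left side is larger at $\lambda=1/4$ and smaller at $\lambda=1/2$, so we choose a root between them. The pair increases $a_1,a_2,\theta$ by $2\lambda^2\tau^2,\ 2\lambda^2,\ 2\lambda\tau$ respectively, which preserves the invariants.

Let $\iota=2\lambda^2\in[\frac18,\frac12]$. The pair lowers $1/a_1$ by at most $\iota/(64a_2^2)$, and these amounts sum to at most $3/(128\gamma)$. Hence $a_1\le3\gamma$ always. The pair also raises $\theta^2$ by at least $4\lambda\tau\theta\ge\gamma\iota/(2a_2)$. With $t=\theta^2/\gamma$, this gives $a_2\le2\gamma e^{2t}$.

Continue while $\tau\ge24/V$. The process stops because $a_2$ grows without bound. All instances are separated by $(V/2,-8)$, which has norm at most $V$. At the end, $24/V>\tau\ge e^{-2t}/(16\theta)$, so

$$V^2/\gamma\le384^2\,te^{4t}\le e^{(384^2+4)t}-1 .$$

For an absolute $c'>0$ we therefore have

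$$w_1=\theta/a_1\ge c'\sqrt{\ln(1+V^2/\gamma)/\gamma}. \tag{7}$$

Now let $k=\min(\lfloor(d-2)/2\rfloor,\lfloor U/40\rfloor)$ and $V=U/(4k)$. For each $i,j\le k$, run one copy of this stream on the matrix entries $(i,j)$ and $(i,k+j)$. The instances have rank one, the copies do not interact, and the combined separator has norm at most $U/4$. The top-left $k\times k$ block of the model is constant, so $\|w\|_{\rm op}\ge kw_1$.

If $k=\lfloor(d-2)/2\rfloor$, then $d/5\le k\le d$, and (7) gives $kw_1=\Omega(\rho)$. Otherwise $k\ge U/80$ and $\ln(1+V^2/\gamma)\ge1/(2\gamma)$, so $kw_1=\Omega(U/\gamma)$. This suffices because $\rho\le U/\gamma$.

(iii) If $\gamma\le10^{-6}$, the single instance $10^{-3}e_1e_1^\top$ gives $\|w\|_{\rm op}\ge500$. Otherwise take the planar stream for regularizer 1, with an absolute $V$ for which (7) is at least 480, and place it in the first row. Multiply its instances by $\sqrt\gamma$. This multiplies the model and the separator by $\gamma^{-1/2}\in[1,1000]$. □

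**LEMMA 4.** *Suppose a stream that vanishes on the last two columns and is separated by $u$ has led to a given state with $R=\|w\|_{\rm op}\ge480$. There is a fixed infinite continuation, using four instances, on which CWAS errs on every round with probability at least $0.99$. The whole stream has a separator of squared norm at most $\|u\|^2+(\|u\|+2)^2+4$.*

**PROOF.** We may assume that $u$ vanishes on the last two columns. Take unit vectors $x,v$ with $x^\top wv=R$, where $v$ vanishes on the last two coordinates. Put $\varepsilon=1/200$ and

$$f=0.7\,x\big(e_{d-1}-\tfrac{480}Rv\big)^\top,\qquad g=0.7\,xe_d^\top .$$

The blocks cycle through $f,\ f-\varepsilon g,\ g,\ g-\varepsilon f$. These have rank one and norm at most one. Add multiples of $xe_{d-1}^\top$ and $xe_d^\top$ to $u$ so that its inner products with $f$ and $g$ both equal $1.4$. This gives the stated separator.

Let $(w_1,w_2)=(w\cdot f,w\cdot g)$, initially $(-336,0)$. Let $H$ be the inverse of the Gram matrix of $f,g$ under $A^{-1}$. By Sherman–Morrison, $(w_1,w_2,H)$ evolves by rule (1) in $\mathbb R^2$. Initially $H$ is diagonal and $H\preceq JI$, where $J=4\gamma+2$.

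Put $L_i=14\cdot4^{i-1}$ and $Q_i=e^{L_i}$. Call block $i$ *good* if its number of updates lies in $[JQ_i^2,JQ_i^3]$. If all earlier blocks are good, block $i$ starts with $H\preceq JQ_iI$, and hence $\gamma\le\mu\le JQ_i$. By Lemma 1(i), $n$ updates raise the score by $h$, where

$$\ln\Big(1+\frac n{\mu+1}\Big)\le h\le\ln\Big(1+\frac n{\gamma+1/2}\Big).$$

Thus $h\le4L_i$ as long as $n\le JQ_i^3$, and $h\ge L_i$ at the end of a good block.

*Good blocks contain only mistakes.* Let $i$ be odd and $L=L_i$. Name the coordinates so that block $i$ presents coordinate 1. We maintain, at its start,

$$w_1\in[-500L,-24L],\qquad w_2\in[-500L,0],\qquad |H_{12}|\le H_{22}.$$

Block $i$ moves $w$ by $h(1,-H_{12}/H_{22})$. It therefore keeps $w_1\in[-500L,-20L]$ and $w_2\in[-504L,4L]$. At its end, both $H_{22}$ and $|H_{12}|$ are at most $H_{11}/Q_i\le\varepsilon^2H_{11}/10$.

Block $i+1$ presents $(1,-\varepsilon)$. Its score starts in $[-501L,-17L]$ and rises by $h\le16L$. The change in $w_2$ is

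$$-h\,\frac{H_{12}+\varepsilon H_{11}}{H_{22}+2\varepsilon H_{12}+\varepsilon^2H_{11}}\in[-400h,-100h],$$

so the change in $w_1$ lies in $[-h,h/2]$. At the end $h\ge4L$, and hence

$$w_2\in[-6904L,-396L],\qquad w_1\in[-516L,-12L],\qquad |H_{12}|\le H_{11}.$$

Since $L_{i+2}=16L$, swapping the coordinates restores the invariant. All scores in both blocks lie in $[-501L,-L]$.

*Block lengths.* For $j\in\{i,i+1\}$, give block $j$ length $\lceil JQ_j^{5/2}/\pi\rceil$, where $\pi=\delta/(\delta+bL_i)$. Suppose the earlier blocks are good. While the update count is at most $JQ_j^3$, the query probability lies in $[\pi/501,\pi]$.

Generate the queries from independent uniform variables, and count how many of these fall below $\pi/501$ and below $\pi$. The first count is binomial with mean at least $2JQ_j^2$. The second is binomial with mean at most $2JQ_j^{5/2}$. The block is good whenever the first is at least $JQ_j^2$ and the second is at most $JQ_j^3$. By Chebyshev's and Markov's inequalities, this fails with probability at most $3Q_j^{-1/2}$. These probabilities sum to less than $0.01$. □

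Given Lemmas 3 and 4, the remaining claims follow.

**PROOF OF THEOREM 2(b) AND (c).** Take $C$ large. If $\gamma<1$ or $r\ge C$, Lemma 3 provides $\|w\|_{\rm op}\ge480$, and Lemma 4 applies with a separator of norm at most $U$. If $\rho\ge C$, we can use part (ii) or (iii) of Lemma 3, so the initial rounds are mistakes too. This proves (c), and also (b) for $\gamma<1$.

For $\gamma\ge1$, Lemma 3 provides $R=\|w\|_{\rm op}=\Omega(r)$. With $x,v$ as in Lemma 4, repeat $z=(2/U)\,x(e_d-v)^\top$ forever. The stream is separated by $u+(3U/4)xe_d^\top$, which has norm at most $U$.

The score starts at $-2R/U$, and each update raises it by at most $8/(\gamma U^2)$. So almost surely at least $\gamma RU/8$ updates have score at most $-R/U$. By (2), the expected number of mistakes is at least

$$0.99\cdot\frac{\gamma RU}8\Big(1+\frac{\eta\gamma R}{U\delta}\Big)=\Omega(B).\qquad\square$$

**PROOF OF COROLLARY 1.** Let $t=U/D$ and $G=D\ln(1+t)$. From $t/(1+t)\le\ln(1+t)\le t$, we get $1\le\rho^2\le2$ at $\gamma=G$. Hence $\rho^2\le2G/\gamma$ for $\gamma\ge G$, and $\rho^2\ge G/\gamma$ for $\gamma\le G$.

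For the upper bound, take $\gamma=200G$, $\eta=10U/\gamma$ and $\delta=U$. Then $r\le1/5$ and $B=O(UG)$.

For the lower bound, if $\gamma\le G/C^2$ then $\rho\ge C$, and Theorem 2(c) gives infinitely many expected mistakes. Otherwise $\gamma\rho\ge G/C$, because $\gamma\rho$ increases with $\gamma$. Theorem 2(b) then applies with $B\ge U\gamma\rho\ge UG/C$. □
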